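\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\II}{\mathbb I}
\newcommand{\CE}{\operatorname{CE}}
\newcommand{\D}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{On the Best Possible Calibration of Majority Vote}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vote shares returned by Majority Vote are often read as probabilities, and recent work shows that they are usually miscalibrated. We ask how well calibrated they can be for the most favorable crowd of $R$ conditionally independent annotators, when every entry of every confusion matrix is at least $\varepsilon$. For any number $K$ of classes, we prove that the smallest calibration error is
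\[
\exp\Big(-(1+o(1))\frac{\log^2R}{2g}\Big),\qquad \cosh g=\frac{1+(K-2)\varepsilon}{1-K\varepsilon}.
\]
On binary tasks, this rate requires annotators who are worse than chance. Without them the optimum is a power of $R$, whose exponent we determine for every $\varepsilon$. If $\varepsilon_n$ is the smallest zero of the $n$-th Legendre polynomial on $[0,1]$, the optimum has order $R^{-n-1/2}$ for $\varepsilon_{n+1}<\varepsilon<\varepsilon_n$, and order $R^{-n-1/6}$ at $\varepsilon=\varepsilon_n$. If every annotator is right at least half of the time on each class, the order is $R^{-3/2}$ for all $\varepsilon$. The proofs turn the calibration of vote shares into a quadrature problem.
\end{abstract}

\section{Introduction}

When several people or language models label the same item, the simplest summary of their answers is the fraction of votes received by each class. These fractions serve as soft labels and as confidence scores. Such uses presume calibration: a class that collects $70\%$ of the votes should be the true one $70\%$ of the time.

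\citet{singer} observed on many datasets that this fails, and gave an asymptotic explanation. They consider growing crowds whose vote shares converge, given the true class, to limits that differ from class to class. For such crowds, the calibration error vanishes if and only if the average confusion matrix tends to the identity. This suggests that annotator noise is incompatible with calibration.

Their theorem gives no bound at a finite crowd size, and it excludes crowds whose limits coincide. That case contains a simple exception. If one annotator is infallible and all the others guess from the class prior, the vote shares are exactly calibrated. This raises a natural question: \emph{if every annotator is noisy, how small can the calibration error of Majority Vote be?} Elementary arguments only place the answer between $e^{-O(R)}$ and $O(R^{-1/2})$.

\paragraph{Contributions}
\begin{enumerate}[topsep=3pt,itemsep=2pt,leftmargin=1.5em]
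\item For any number of classes, we show that the optimal error is quasi-polynomial in $R$, and we find the sharp constant in the exponent (Theorem~\ref{thm:all}). The lower bound holds for every noisy crowd, with no convergence or separation assumption.
\item For binary tasks without adversarial annotators, we find the exact order of the optimal error at every noise level (Theorem~\ref{thm:na}). The exponent is a step function of the noise level. It jumps at zeros of Legendre polynomials and takes an intermediate value at each jump.
\item We show that the steps are due to annotators who are biased toward a class. When everyone is right at least half of the time on both classes, the order is always $R^{-3/2}$ (Theorem~\ref{thm:comp}).
\end{enumerate}

\section{Related work}

\paragraph{Accuracy of label aggregation.}
We work in the model of \citet{ds}. The classification error of voting rules in this model is well understood \citep{liyu,gaoluzhou}, including for crowds made of a few infallible experts and many guessers \citep{gaozhou}. Our notion of an adversarial annotator is the usual one, based on the sum of sensitivity and specificity \citep{raykar}.

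\paragraph{Calibration of aggregated forecasts.}
The closest work is \citet{singer}, whose setting and calibration error we adopt; see also \citet{vaic}. \citet{ranjan} proved that a nontrivial average of distinct calibrated forecasts is never calibrated. That result is qualitative, and its inputs are calibrated probabilities rather than noisy labels. \citet{li} studies the post-hoc calibration of panels of LLM judges, and \citet{hanada} estimate the calibration error of a classifier from noisy annotations. We know of no earlier rate for the smallest calibration error of vote shares.

\paragraph{Moment matching and quadrature.}
Sums of independent votes are close in law when their parameters share many power sums \citep{roos,dp,dksb}. \citet{dksa} use Chebyshev polynomials to build distinct sums with equal low moments. Our Fourier estimates are in the style of this literature. We also borrow the link between interlacing sequences and measures of bounded density \citep{kerov}, the extremal properties of Gauss quadrature \citep{szego}, and the idea of moving well-spread points to obtain an exact equal-weight quadrature \citep{brv}. Our contribution is the reduction of calibration to these tools, and the matching bounds that follow.

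\section{Problem setting: the most favorable noisy crowd}

\paragraph{Preliminaries.}
Let $K\ge2$ and $[K]:=\{0,\dots,K-1\}$, and let $\Delta_K$ be the probability simplex. A \emph{crowd} consists of a prior $\pi\in\Delta_K$ for the true label $Y$, and of laws $A_r^{(k)}\in\Delta_K$ for $1\le r\le R$ and $k\in[K]$. Given $Y=k$, the votes $Y_1,\dots,Y_R$ are independent and $Y_r$ has law $A_r^{(k)}$. Let $S_k:=\sum_r\II\{Y_r=k\}$. Majority Vote outputs $\Phi_R:=S/R$.

\paragraph{Calibration error.}
Let $Z$ be the one-hot encoding of $Y$. The $L^1$ calibration error is
\begin{equation}\label{eq:CE}
\CE:=\EE\big\|\EE[Z\mid\Phi_R]-\Phi_R\big\|_1=\sum_{k,s}|d_k(s)|,\qquad
d_k(s):=\PP(Y=k,S=s)-\frac{s_k}{R}\PP(S=s).
\end{equation}
By H\"older's inequality, our lower bounds also hold for every $L^p$ calibration error, up to a factor $K$.

\begin{definition}[Noisy crowd]
Let $0<\varepsilon<1/K$. A crowd is \emph{$\varepsilon$-noisy} if all entries of all $A_r^{(k)}$ are at least $\varepsilon$. We write $\mathcal E_R(K,\varepsilon)$ for the infimum of $\CE$ over $\varepsilon$-noisy crowds of size $R$.
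\end{definition}

Set $p_r:=\PP(Y_r=1\mid Y=1)$ and $q_r:=\PP(Y_r=1\mid Y=0)$.

\begin{definition}[Non-adversarial and competent crowds]
Let $K=2$. A crowd is \emph{non-adversarial} if $q_r\le p_r$ for all $r$. It is \emph{competent} if $q_r\le\frac12\le p_r$ for all $r$. We write $\mathcal E^{\rm na}_R(\varepsilon)$ and $\mathcal E^{\rm comp}_R(\varepsilon)$ for the infima of $\CE$ over $\varepsilon$-noisy crowds of these two kinds.
\end{definition}

Throughout, $K$ and $\varepsilon$ are fixed. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $K$ and $\varepsilon$, but never on $R$ or on the crowd. The same holds for the constants in $O(\cdot)$ and $\asymp$, and for the threshold in ``$R$ large''.

\section{Theoretical Analysis of the Optimal Calibration Error}\label{sec:theory}

\paragraph{Exact calibration needs an infallible annotator for each class.}
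We begin with two elementary facts.

\begin{restatable}{proposition}{PropExact}\label{prop:exact}
If $Y_1=Y$ and the other annotators draw their votes independently from $\pi$, then $\CE=0$. Conversely, every crowd satisfies
$\CE\ge\sum_k\pi_k\prod_r\PP(Y_r\ne k\mid Y=k)$.
\end{restatable}

A noisy crowd thus has $\CE\ge\varepsilon^R$, while a crowd of uniform guessers with a uniform prior has $\CE\asymp R^{-1/2}$.

\paragraph{Arbitrary noisy crowds.}
The optimum is far from both of these bounds.

\begin{restatable}{theorem}{ThmAll}\label{thm:all}
Let $K\ge2$ and $0<\varepsilon<1/K$, and define $g>0$ by $\cosh g=\frac{1+(K-2)\varepsilon}{1-K\varepsilon}$. For $R$ large,
\[
\exp\Big(-\frac{\log^2R}{2g}-C\log R\Big)\le\mathcal E_R(K,\varepsilon)\le\exp\Big(-\frac{\log^2R}{2g}+C\log R\,\log\log R\Big).
\]
\end{restatable}

\paragraph{Crowds without adversaries.}
Let $\varepsilon_n$ be the smallest zero of the Legendre polynomial of degree $n$ on $[0,1]$. These numbers decrease to $0$, and the first ones are
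\[
\varepsilon_1=\tfrac12,\qquad \varepsilon_2=\tfrac12\big(1-\sqrt{1/3}\big)\approx0.211,\qquad
\varepsilon_3=\tfrac12\big(1-\sqrt{3/5}\big)\approx0.113,\qquad\varepsilon_4\approx0.069.
\]

\begin{restatable}{theorem}{ThmNA}\label{thm:na}
Let $K=2$ and $0<\varepsilon<\frac12$. As $R\to\infty$,
\[
\mathcal E_R^{\rm na}(\varepsilon)\asymp
\begin{cases}
R^{-n-1/2}&\text{if }\varepsilon_{n+1}<\varepsilon<\varepsilon_n,\quad n\ge1,\\
R^{-n-1/6}&\text{if }\varepsilon=\varepsilon_n,\quad n\ge2.
\end{cases}
\]
\end{restatable}

\begin{restatable}{theorem}{ThmComp}\label{thm:comp}
Let $K=2$ and $0<\varepsilon<\frac12$. Then $\mathcal E_R^{\rm comp}(\varepsilon)\asymp R^{-3/2}$. This order is attained with a uniform prior and identical annotators of accuracy $\frac12+\frac1{2(R-1)}$ on both classes.
\end{restatable}

\begin{table}[ht]
\centering\small
\begin{tabular}{lccccc}
\toprule
Noise level $\varepsilon$ & $(\varepsilon_2,\frac12)$ & $\varepsilon_2$ & $(\varepsilon_3,\varepsilon_2)$ & $\varepsilon_3$ & $(\varepsilon_4,\varepsilon_3)$\\
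\midrule
Competent & $R^{-3/2}$ & $R^{-3/2}$ & $R^{-3/2}$ & $R^{-3/2}$ & $R^{-3/2}$\\
Non-adversarial & $R^{-3/2}$ & $R^{-13/6}$ & $R^{-5/2}$ & $R^{-19/6}$ & $R^{-7/2}$\\
Arbitrary & \multicolumn{5}{c}{$R^{-(1+o(1))(\log R)/(2g)}$, where $\cosh g=1/(1-2\varepsilon)$}\\
\bottomrule
\end{tabular}
\caption{Smallest calibration error of Majority Vote on binary tasks.}
\end{table}

\paragraph{Interpretation.}
Represent a binary annotator by the oriented interval from $q_r$ to $p_r$. A guesser is then a point, and an infallible annotator is all of $[0,1]$. After a correction described in Appendix~\ref{app:reduction}, Majority Vote is well calibrated when the intervals of the crowd, added together, integrate low-degree polynomials as $[0,1]$ does. Each additional degree gains a factor $R^{-1/2}$. In this sense the crowd has to imitate exactly one infallible annotator, using only intervals inside $[\varepsilon,1-\varepsilon]$.

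Without adversaries, the intervals form a positive measure. The best choice is then Gauss quadrature, and a new rule becomes available each time its extreme nodes enter $[\varepsilon,1-\varepsilon]$. At a threshold, about $M$ annotators must sit against an endpoint. Their intervals have length of order $1/M$, and they distort the correction by $(M/R)^2$. Balancing the two errors gives $M=R^{2/3}$ and the intermediate exponent.

Adversaries supply negative weights, so the crowd can extrapolate beyond its interval. Extrapolating up to degree $n$ takes about $e^{ng}$ annotators. Hence $n\approx(\log R)/g$, and the error is about $R^{-n/2}$.

\section{Conclusion}

\paragraph{Contributions}
We determined how much miscalibration annotator noise forces on Majority Vote. The optimal error is quasi-polynomial for arbitrary crowds, with an explicit constant for every number of classes. On binary tasks without adversaries it is polynomial, with an exponent set by the zeros of Legendre polynomials.

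\paragraph{Limitations}
The lower bounds apply to all crowds in each family and to all priors. The crowds that attain them show sharpness and are not meant for practical use: their prior is chosen by the construction, and the accuracy of Majority Vote on them tends to $1/K$. Their class-conditional limits coincide, so they do not contradict \citet{singer}. We assume conditional independence and equal weights, and our constants are not uniform in $K$ and $\varepsilon$. We do not determine the optimal rates for weighted votes or for top-label calibration.

\appendix
\section{Appendix: Proofs for Section~\ref{sec:theory}}

We use three classical facts. In the first two, $f$ is a real polynomial of degree at most $n$.
\begin{itemize}[itemsep=2pt,leftmargin=1.5em]
\item \emph{Chebyshev's inequality} \citep{rivlin}. For $x\ge0$, $|f(\cosh x)|\le\cosh(nx)\sup_{[-1,1]}|f|$, with equality for the Chebyshev polynomial of degree $n$.
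\item \emph{Markov's inequality} \citep{rivlin,wil}. On $[0,1]$, $\sup|f'|\le2n^2\sup|f|$. On a convex body $\Omega$ in several variables, $\sup_\Omega|\nabla f|\le C_\Omega n^2\sup_\Omega|f|$.
\item \emph{Gauss quadrature} \citep{szego}. Let $\varepsilon_n=t_1<\dots<t_n=1-\varepsilon_n$ be the zeros of the $n$-th Legendre polynomial on $[0,1]$. There are weights $w_i^\circ>0$ such that $\int_0^1f=\sum_iw_i^\circ f(t_i)$ whenever $\deg f\le2n-1$.
\end{itemize}

\PropExact*
\begin{proof}
In the first case the votes are i.i.d., so exchangeability gives $\PP(Y_1=k\mid S)=S_k/R$. For the second claim, keep only the terms of \eqref{eq:CE} with $s_k=0$.
\end{proof}

\subsection{From calibration to quadrature}\label{app:reduction}

Fix an $\varepsilon$-noisy crowd with $R\ge4$, and set
\[
h:=R^{-1/2},\qquad I:=[\varepsilon,1-(K-1)\varepsilon],\qquad\alpha_r:=\PP(Y_r=0\mid Y=1).
\]
All $p_r$ and $q_r$ lie in $I$. A bar denotes an average over $r$. Let $\hat p_1\le\dots\le\hat p_{R-1}$ and $\hat q_1\le\dots\le\hat q_{R-1}$ be the zeros of
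\[
\sum_r\alpha_r\prod_{r'\ne r}(z-p_{r'})\qquad\text{and}\qquad\sum_rq_r\prod_{r'\ne r}(z-q_{r'}).
\]
These zeros are indeed real. A value repeated $m$ times among the $p_r$ is a zero of order $m-1$ of the first polynomial, and $\sum_r\alpha_r/(z-p_r)$ changes sign in every gap between distinct values. Thus $p_{(i)}\le\hat p_i\le p_{(i+1)}$ for the ordered values, and likewise for $q$. In particular $\hat p_i,\hat q_i\in I$.

Define the quadrature error of the crowd and its moments by
\[
\Lambda(f):=\int_0^1f(t)\,dt-\sum_{i=1}^{R-1}\int_{\hat q_i}^{\hat p_i}f(t)\,dt,\qquad\lambda_j:=\Lambda(t^j),\qquad B:=\sup_{j\ge0}|\lambda_j|\le R.
\]
To link them with calibration, consider the polynomial
\[
\Gamma(v):=\sum_s\Big(\frac{s_0}Rd_1(s)-\frac{s_1}Rd_0(s)\Big)(1-v)^{s_1}
=\EE\Big[\Big(\II\{Y=1\}\frac{S_0}R-\II\{Y=0\}\frac{S_1}R\Big)(1-v)^{S_1}\Big].
\]
Put $a:=\pi_1\bar\alpha$ and $b:=\pi_0\bar q$. Writing $S_0$ and $S_1$ as sums over annotators, we get
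\begin{align}
\Gamma(v)&=\frac{\pi_1}R\sum_r\alpha_r\prod_{r'\ne r}(1-p_{r'}v)-\frac{\pi_0}R(1-v)\sum_rq_r\prod_{r'\ne r}(1-q_{r'}v)\notag\\
&=a\prod_i(1-\hat p_iv)-b(1-v)\prod_i(1-\hat q_iv).\label{eq:two}
\end{align}
If $a,b>0$ and $|v|<1$, expanding the logarithms of the factors gives
\begin{equation}\label{eq:H}
\Gamma(v)=b(1-v)\prod_i(1-\hat q_iv)\,\big(e^{H(v)}-1\big),\qquad H(v):=\log\frac ab+\sum_{j\ge0}\lambda_jv^{j+1}.
\end{equation}

\begin{lemma}\label{lem:lower}
There are $c,C>0$ such that, if $\CE\le c$, then for all integers $0\le j<\ell$,
\[
|\lambda_j|h^{j+1}\le(4e)^\ell\big(C\cdot\CE+2Bh^{\ell+1}\big).
\]
\end{lemma}

\begin{proof}
Since $\sum_sd_k(s)=\pi_k-\EE S_k/R$, we have $\pi_k\ge\varepsilon-\CE\ge\varepsilon/2$. Hence $a,b\ge\varepsilon^2/2$.

Consider the arc $v=1-e^{\mathrm i\theta}$, $|\theta|\le h$. On it, $|v|\le h\le\frac12$ and $|\Gamma(v)|\le\CE$. Also, for $q\in[0,1]$,
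\[
|1-qv|^2=1-2q(1-q)(1-\cos\theta)\ge1-\frac1{4R}.
\]
By \eqref{eq:H}, $|e^H-1|\le C\cdot\CE\le\frac12$ on the arc. As $H$ is continuous and $H(0)$ is real, $H$ is the principal logarithm of $e^H$ there. So $|H|\le C\cdot\CE$ on the arc, and the Taylor polynomial $H_\ell$ of degree $\ell$ is bounded on it by $C\cdot\CE+2Bh^{\ell+1}$.

Interpolate $x\mapsto H_\ell(hx)$ at the points $x_m:=(1-e^{\mathrm i\theta_m})/h$, where $\theta_m:=h(2m/\ell-1)$ and $0\le m\le\ell$. They satisfy $|x_m|\le1$ and $|x_m-x_{m'}|\ge|m-m'|/\ell$. Every coefficient of the $m$-th Lagrange polynomial therefore has modulus at most $(2\ell)^\ell/(m!(\ell-m)!)$. These bounds sum to $(4\ell)^\ell/\ell!\le(4e)^\ell$. Finally, the coefficient of $x^{j+1}$ in $H_\ell(hx)$ is $\lambda_jh^{j+1}$.
\end{proof}

\subsection{Arbitrary noisy crowds}

\ThmAll*

\begin{proof}[Proof of the lower bound of Theorem~\ref{thm:all}]
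We may assume $\CE\le c$. Let $n$ be the least odd positive integer with $\cosh(ng)\ge3R$, so that $n=(\log R)/g+O(1)$. Let $T$ be the Chebyshev polynomial of degree $n$, composed with the increasing affine map from $I$ onto $[-1,1]$. This map sends $1$ to $\cosh g$ and sends $0$ to the left of $-1$. Hence $T(1)=\cosh(ng)$, $T(0)<0$, and
\[
\Lambda(T')=T(1)-T(0)-\sum_i\big(T(\hat p_i)-T(\hat q_i)\big)\ge3R-2R\ge1.
\]
By the three-term recurrence, the absolute values of the coefficients of $T'$ sum to at most $C^n$. So $|\lambda_j|\ge C^{-n}$ for some $j<n$. Lemma~\ref{lem:lower} with $\ell=2n$ gives
\[
C^{-n}h^n\le(4e)^{2n}\big(C\cdot\CE+2Rh^{2n+1}\big).
\]
For $R$ large, the contribution of the last term is at most half of the left side. Thus $\CE\ge C^{-n}R^{-n/2}$, which is the claim.
\end{proof}

For the upper bound, we start from an exactly calibrated pair $(Y,S)$ and imitate it with a noisy crowd. Let $u:=(1/K,\dots,1/K)$, let $V:=\{y\in\mathbb R^K:\sum_ky_k=0\}$, and let $\Omega\subset V$ be the set of $y$ such that all entries of $u+y$ are at least $\varepsilon$. This is a simplex with $0$ in its interior. Let $o_k\in V$ be such that $u+o_k$ is the $k$-th vertex of $\Delta_K$. Then $\ip{o_k}{v}=v_k$ for $v\in V$.

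Let $\mathcal P_n$ be the space of real polynomials on $V$ of degree at most $n$, with the supremum norm on $\Omega$. Let $\mathcal A_n$ be the algebra of real power series in $v\in V$, modulo terms of degree greater than $n$. For $y\in V$, set
\[
\psi_y(v):=\frac1{1+\ip yv}\in\mathcal A_n.
\]
In orthonormal coordinates, the coefficient of a monomial $v^\alpha$ in $\psi_y$ is a fixed nonzero multiple of $y^\alpha$. We can therefore identify $\mathcal A_n$ with the dual of $\mathcal P_n$, in such a way that $\psi_y$ is evaluation at $y$. Give $\mathcal A_n$ the dual norm. Its unit ball is the convex hull of $\{\pm\psi_y:y\in\Omega\}$. The series without constant term are the functionals that vanish on constants.

Let $\D$ be the operator that multiplies each term of degree $j$ by $j$. It is injective on series without constant term, and
\begin{equation}\label{eq:euler}
\D\log(1+\ip yv)=1-\psi_y .
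\end{equation}

\begin{lemma}\label{lem:algebra}
For $n\ge1$ and $F,F'\in\mathcal A_n$,
\[
\|\D F\|\le2n^2\|F\|,\qquad\|FF'\|\le3n^2\|F\|\,\|F'\|,\qquad\|\psi_{o_k}\|\le\cosh(ng).
\]
\end{lemma}

\begin{proof}
For the first two bounds it suffices to treat $F=\psi_y$ and $F'=\psi_{y'}$ with $y,y'\in\Omega$. The functional $\D\psi_y$ maps $f$ to the derivative of $s\mapsto f(sy)$ at $s=1$. Markov's inequality on $[0,1]$ gives the first bound. The second follows from the identities
\[
\psi_y^2=\psi_y+\D\psi_y,\qquad\psi_y\psi_{y'}=\int_0^1\psi^2_{sy+(1-s)y'}\,ds.
\]
For the third, parametrize the line through $0$ and $o_k$ by the $k$-th entry $t$ of $u+y$. The line meets $\Omega$ exactly for $t\in I$, and $o_k$ corresponds to $t=1$. Apply Chebyshev's inequality.
\end{proof}

\begin{lemma}\label{lem:move}
For every $n\ge1$ there are $M\le Cn^{2K-2}$ points $y_1,\dots,y_M\in\Omega$ with the following property. Every $F\in\mathcal A_n$ without constant term and with $\|F\|\le cn^{-4}$ can be written as $F=\sum_i(\psi_{y_i'}-\psi_{y_i})$ with $y_1',\dots,y_M'\in\Omega$. The constants do not depend on $n$.
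\end{lemma}

\begin{proof}
Take a maximal $\gamma n^{-2}$-separated subset of $(1-\gamma n^{-2})\Omega$, where $\gamma>0$ is a small constant. It has at most $Cn^{2K-2}$ points, all at distance at least $cn^{-2}$ from the boundary of $\Omega$. Every point of $\Omega$ is within $C\gamma n^{-2}$ of one of them. For $\gamma$ small, Markov's inequality gives $\|f\|\le2\max_i|f(y_i)|$ on $\mathcal P_n$. Applying this to the partial derivatives of $f$, we get
\[
\|f-f(0)\|\le C_0\max_i|\nabla f(y_i)|.
\]

For $\zeta\in V^M$, put $\|\zeta\|:=\sum_i|\zeta_i|$ and define
\[
\Psi(\zeta):=\sum_i(\psi_{y_i+\zeta_i}-\psi_{y_i}),\qquad(\dot\Psi\zeta)(f):=\sum_i\ip{\nabla f(y_i)}{\zeta_i}.
\]
By the Hahn--Banach theorem, every $F$ without constant term equals $\dot\Psi\zeta$ for some $\zeta$ with $\|\zeta\|\le C_0\|F\|$.

Let $\rho:=c_1n^{-4}$ with $c_1$ small. If $\|\zeta\|,\|\zeta'\|\le\rho$, the moved points stay in $\Omega$. Two applications of Markov's inequality then give
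\[
\|\Psi(\zeta)-\Psi(\zeta')-\dot\Psi(\zeta-\zeta')\|\le Cn^4\rho\,\|\zeta-\zeta'\|\le\frac{\|\zeta-\zeta'\|}{2C_0}.
\]
Suppose $\|F\|\le\rho/(2C_0)$, and run the iteration of \citet{graves}. Start from $\zeta^0=0$. Choose $\zeta^{j+1}$ with $\dot\Psi(\zeta^{j+1}-\zeta^j)=F-\Psi(\zeta^j)$ and $\|\zeta^{j+1}-\zeta^j\|\le C_0\|F-\Psi(\zeta^j)\|$. By induction, $\|\zeta^j\|\le\rho$ and $\|F-\Psi(\zeta^j)\|\le2^{-j}\|F\|$. The sequence converges to a solution of $\Psi(\zeta)=F$.
\end{proof}

\begin{proof}[Proof of the upper bound of Theorem~\ref{thm:all}]
Let
\[
n:=\Big\lfloor\frac{\log R-(2K+5)\log\log R}{g}\Big\rfloor,\qquad L:=\lceil C_1n^4e^{ng}\rceil,
\]
with $C_1$ a large constant, and take the points of Lemma~\ref{lem:move}. Then $n^2ML=o(R)$. Let $z_1,\dots,z_R\in\Omega$ consist of $L$ copies of each $y_i$, followed by zeros.

\emph{Step 1: an exactly calibrated pair.}
Draw $R$ independent votes with laws $u+z_r$, and let $Y$ be one of these votes, chosen uniformly at random. Then $\PP(Y=k\mid S)=S_k/R$. The prior is $\pi_k=\frac1R\sum_r(u+z_r)_k\ge\varepsilon$. Given $Y=k$, the generating function of $S$ is
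\[
P_k^\circ(x)=x_k\sum_rw_{rk}\prod_{r'\ne r}\ip{u+z_{r'}}{x},\qquad w_{rk}:=\frac{(u+z_r)_k}{R\pi_k}\le\frac1{\varepsilon R},\qquad\sum_rw_{rk}=1.
\]
Here the pairing is extended bilinearly to complex vectors. If $\mathbf 1$ is the all-ones vector and $\sum_jv_j=0$, then
\[
P^\circ_k(\mathbf 1+v)=(1+v_k)\,U_k(v)\prod_r(1+\ip{z_r}v),\qquad U_k:=\sum_rw_{rk}\psi_{z_r}.
\]

\emph{Step 2: absorbing the first two factors.}
Let $F_k:=\log(1+v_k)+\log U_k\in\mathcal A_n$. Since $\psi_0=1$, we have $\|U_k-1\|\le2ML/(\varepsilon R)=o(n^{-2})$. The logarithmic series and Lemma~\ref{lem:algebra} give $\|\log U_k\|\le2\|U_k-1\|$ for $R$ large, and then $\|\D\log U_k\|\le1$. By \eqref{eq:euler} with $y=o_k$,
\[
\|\D F_k\|\le2+\cosh(ng)\le3e^{ng}.
\]
For $C_1$ large, Lemma~\ref{lem:move} applies to $-\D F_k/L$ and provides points $y_i^{(k)}\in\Omega$. By \eqref{eq:euler} and the injectivity of $\D$,
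\begin{equation}\label{eq:match}
L\sum_i\Big(\log\big(1+\ip{y_i^{(k)}}v\big)-\log\big(1+\ip{y_i}v\big)\Big)-F_k(v)=0\quad\text{in }\mathcal A_n .
\end{equation}
Obtain the list $(z_r^{(k)})_r$ from $(z_r)_r$ by replacing the $L$ copies of each $y_i$ with $y_i^{(k)}$. Our crowd has prior $\pi$ and laws $A_r^{(k)}:=u+z_r^{(k)}$. It is $\varepsilon$-noisy. Given $Y=k$, the generating function of its vote counts is $P_k(x)=\prod_r\ip{A_r^{(k)}}x$.

\emph{Step 3: comparing the two laws.}
Read as a function of complex $v$ with $\sum_jv_j=0$, the left side of \eqref{eq:match} is a logarithm of $(P_k/P_k^\circ)(\mathbf 1+v)$. It is holomorphic and bounded by $CR$ on a ball $|v|\le c$, and it vanishes to order $n+1$ at $0$. By the Schwarz lemma on complex lines, its modulus is at most $CR(C|v|)^{n+1}$.

Let $x_j=e^{\mathrm i\theta_j}$ with $\theta_0=0$ and $\theta_j\in[-\pi,\pi]$. Set $\theta_*:=C_2h\log R$, with $C_2$ a large constant.

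If $|\theta|\le\theta_*$, write $x=\ip ux(\mathbf 1+v)$. Then $\sum_jv_j=0$ and $|v|\le C\theta_*$. Both polynomials are homogeneous of degree $R$, and $|P^\circ_k(x)|\le1$. Hence
\[
|P_k(x)-P_k^\circ(x)|\le CR(C\theta_*)^{n+1}\le\exp\Big(-\frac{\log^2R}{2g}+C\log R\,\log\log R\Big).
\]

If $|\theta|>\theta_*$, note that every $A\in\Delta_K$ with entries at least $\varepsilon$ satisfies
\[
|\ip Ax|^2=1-\sum_{j,l}A_jA_l\big(1-\cos(\theta_j-\theta_l)\big)\le1-c|\theta|^2.
\]
So $|P_k(x)|$ and $|P_k^\circ(x)|$ are at most $e^{-c(R-1)\theta_*^2}\le e^{-(\log^2R)/g}$.

The vector $S$ takes at most $(R+1)^{K-1}$ values. By Fourier inversion, the $\ell^1$ distance between the two joint laws of $(Y,S)$ is at most $(R+1)^{K-1}\max_{k,\theta}|P_k-P_k^\circ|$. By \eqref{eq:CE}, $\CE$ is $2$-Lipschitz for this distance. It vanishes for the pair of Step~1, and the bound follows.
\end{proof}

\subsection{Non-adversarial crowds}

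From now on $K=2$ and the crowd is $\varepsilon$-noisy and non-adversarial. Thus $I=[\varepsilon,1-\varepsilon]$ and $\alpha_r=1-p_r$. Let $\xi_1(p)\le\dots\le\xi_{R-1}(p)$ be the critical points of $\prod_r(z-p_r)$, and let $G_p(z):=\frac1R\sum_r(z-p_r)^{-1}$. Define $\xi_i(q)$ and $G_q$ in the same way.

\begin{lemma}\label{lem:positive}
For every $i$, we have $\hat q_i\le\xi_i(q)\le\xi_i(p)\le\hat p_i$.
\end{lemma}

\begin{proof}
By Cramer's rule, the $\xi_i(p)$ are the eigenvalues of the compression of $\operatorname{diag}(p)$ to the hyperplane orthogonal to $\mathbf 1$. Since $\operatorname{diag}(q)\preceq\operatorname{diag}(p)$, the min-max principle gives the middle inequality.

If $p_{(i)}=p_{(i+1)}$, then $\hat p_i=\xi_i(p)$. Otherwise $G_p$ decreases on the gap $(p_{(i)},p_{(i+1)})$ and vanishes at $\xi_i(p)$. In this gap, $\hat p_i$ is the zero of
\begin{equation}\label{eq:polar}
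\frac1R\sum_r\frac{1-p_r}{z-p_r}=1+(1-z)G_p(z).
\end{equation}
So $G_p(\hat p_i)<0$, and $\hat p_i>\xi_i(p)$. Likewise, in a gap of $q$ we have $\hat q_iG_q(\hat q_i)=1$, which gives $\hat q_i<\xi_i(q)$.
\end{proof}

Consequently $\Lambda(f)=\int_0^1f-\int f\,d\mu$, where
\[
\mu:=\sum_i\II\{\hat q_i\le t\le\hat p_i\}\,dt
\]
is a \emph{positive} measure on $I$. In particular $B\le1+|\lambda_0|$. Put $\lambda^*_m:=\max_{j\le m}|\lambda_j|$. For fixed $m$, Lemma~\ref{lem:lower} with $\ell=m+3$ gives $\lambda_m^*h^{m+1}\le C_m(\CE+(1+\lambda_m^*)h^{m+4})$. Hence, for $R$ large and $\CE\le c$,
\begin{equation}\label{eq:lower}
\CE\ge c_mh^{m+1}\lambda^*_m-h^{m+4}.
\end{equation}
In the lower bounds below we always assume $\CE\le c$, as there is otherwise nothing to prove. The next lemma is a converse of \eqref{eq:lower}.

\begin{lemma}\label{lem:upper}
Suppose that $\lambda_0=0$, and choose the prior so that $\pi_1(1-\bar p)=\pi_0\bar q$. Then for every fixed $m\ge1$,
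\[
\CE\le C_m\eta,\qquad\eta:=\sum_{j<m}|\lambda_j|h^{j+1}+h^{m+1}.
\]
\end{lemma}

\begin{proof}
Let $x=1-v$, and index the counts by $s=s_1$. Since $d_0=-d_1$, we have $\Gamma=\sum_sd_1(s)x^s$ and $\CE=2\sum_s|d_1(s)|$. The choice of prior means that $a=b$. So \eqref{eq:two} reads $\Gamma=b(f_1-f_0)$, where
\[
f_1(x)=\prod_i(1-\hat p_i+\hat p_ix),\qquad f_0(x)=x\prod_i(1-\hat q_i+\hat q_ix).
\]
These are generating functions of sums of independent Bernoulli variables. Because $\lambda_0=0$, the two sums have the same mean $s_*$. Also $\mu$ is a probability measure, so $|\lambda_j|\le1$ for all $j$.

Take $x=e^{\pm h+\mathrm i\theta}$ with $|\theta|\le\pi$. For $t\in I$ we have $|1-t+tx|\le(1-t+te^{\pm h})e^{-c\theta^2}$. Hoeffding's lemma bounds $f_0(e^{\pm h})$ and $f_1(e^{\pm h})$ by $e^{\pm hs_*+1/8}$. Thus
\[
|f_0(x)|+|f_1(x)|\le Ce^{\pm hs_*}e^{-cR\theta^2}.
\]
If $|v|\le\frac12$, then $|H(v)|\le1$, so $|e^{H(v)}-1|\le2\sum_{j<m}|\lambda_j||v|^{j+1}+4|v|^{m+1}$, and we use \eqref{eq:H}. If $|v|>\frac12$, we use $|\Gamma|\le(2|v|)^{m+1}(|f_0|+|f_1|)$. Since $|v|\le C(h+|\theta|)$, both cases give
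\[
|\Gamma|\le C_m\eta\,e^{\pm hs_*}(1+|\theta|/h)^{m+1}e^{-cR\theta^2}.
\]
Applying Parseval's identity for both signs and adding, we obtain $\sum_sd_1(s)^2e^{2h|s-s_*|}\le C_m\eta^2h$. As $\sum_se^{-2h|s-s_*|}\le C/h$, the Cauchy--Schwarz inequality concludes the proof.
\end{proof}

\ThmNA*

\begin{proof}[Proof of the upper bounds of Theorem~\ref{thm:na}]
Let $t_i,w_i^\circ$ be the nodes and weights of the $n$-point Gauss rule. Set $M:=\lfloor R^{2/3}\rfloor$, $\delta:=M/R$ and $\kappa:=1/M$. Take parameters $(y_i,w_i)$ close to $(t_i,w_i^\circ)$. For each $i\le n$, put in the crowd $M$ annotators with
\[
q=y_i-\kappa w_i/2,\qquad p=y_i+\kappa w_i/2.
\]
The other $R-nM$ annotators have $p=q=\frac12$. The prior is chosen as in Lemma~\ref{lem:upper}.

\emph{Step 1: the moments of $\mu$.}
By the definition of the zeros, $\prod_i(1-\hat p_iv)=U_p\prod_r(1-p_rv)$ and $\prod_i(1-\hat q_iv)=U_q\prod_r(1-q_rv)$, where
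\[
U_p:=\frac1{R(1-\bar p)}\sum_r\frac{1-p_r}{1-p_rv},\qquad U_q:=\frac1{R\bar q}\sum_r\frac{q_r}{1-q_rv}.
\]
Taking logarithms gives the following identity of power series in $v$:
\[
\int\frac{v\,d\mu(t)}{1-tv}=\sum_{i=1}^nw_i\int_{-1/2}^{1/2}\frac{v\,ds}{1-(y_i+\kappa w_is)v}+\log U_q-\log U_p .
\]
The right side depends on $R$ only through $\delta$ and $\kappa$. Each of its coefficients is a smooth function of $(y,w,\delta,\kappa)$ near $(t,w^\circ,0,0)$. At $\kappa=0$ we have, coefficient by coefficient,
\[
(1-v/2)\,U_q=1+2\delta\sum_iy_i\big(y_i-\tfrac12\big)\frac v{1-y_iv}+O(\delta^2).
\]
The same holds for $U_p$, with the first factor $y_i$ replaced by $1-y_i$. Therefore, for every fixed polynomial $f$ and uniformly in $(y,w)$,
\begin{equation}\label{eq:expansion}
\int f\,d\mu=\sum_{i=1}^n\big(w_i+\delta(2y_i-1)^2\big)f(y_i)+O(\kappa+\delta^2).
\end{equation}

\emph{Step 2: the case $\varepsilon<\varepsilon_n$.}
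We solve $\lambda_0=\dots=\lambda_{2n-1}=0$ for the $2n$ unknowns $(y,w)$. At $\delta=\kappa=0$, the Gauss rule is a solution. The Jacobian is invertible there, because no nonzero polynomial of degree at most $2n-1$ has $n$ double zeros. For $R$ large, the implicit function theorem gives a solution within $O(\delta+\kappa)$ of the Gauss rule. The nodes lie in the interior of $I$, so the crowd is $\varepsilon$-noisy. Lemma~\ref{lem:upper} with $m=2n$ gives $\CE\le CR^{-n-1/2}$.

\emph{Step 3: the case $\varepsilon=\varepsilon_n$.}
Impose $y_1=\varepsilon+\kappa w_1/2$ and $y_n=1-\varepsilon-\kappa w_n/2$, which keeps the crowd $\varepsilon$-noisy. We solve $\lambda_0=\dots=\lambda_{2n-3}=0$ for the $2n-2$ remaining unknowns. The Jacobian at the Gauss rule is again invertible, because no nonzero polynomial of degree at most $2n-3$ has $n-2$ double zeros and two further zeros. So there is a solution within $O(\delta+\kappa)$ of the Gauss rule. Let
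\begin{equation}\label{eq:W}
W(t):=(t-\varepsilon)(1-\varepsilon-t)\prod_{1<i<n}(t-t_i)^2,
\end{equation}
and let $f$ be $W$ or $tW$. The degree of $f$ is $2n-2$ or $2n-1$, and $f$ vanishes at all nodes, so $\int_0^1f=0$. Moreover $f(y_i)=O(\kappa)$ for $i\in\{1,n\}$, and $f(y_i)=O((\delta+\kappa)^2)$ for the other $i$. By \eqref{eq:expansion}, $\Lambda(f)=O(\kappa+\delta^2)=O(R^{-2/3})$. Thus $\lambda_{2n-2}$ and $\lambda_{2n-1}$ are $O(R^{-2/3})$. Lemma~\ref{lem:upper} with $m=2n$ gives
\[
\CE\le C\big(R^{-2/3}h^{2n-1}+h^{2n+1}\big)\le CR^{-n-1/6}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound of Theorem~\ref{thm:na} for $\varepsilon_{n+1}<\varepsilon<\varepsilon_n$]
Let $t_1',\dots,t'_{n+1}$ be the nodes of the $(n+1)$-point Gauss rule, and set
\[
f(t):=(t-\varepsilon)(1-\varepsilon-t)\prod_{i=2}^n(t-t_i')^2.
\]
This polynomial has degree $2n$ and is nonnegative on $I$. It is negative at the two extreme nodes, which lie outside $I$, and it vanishes at the other nodes. Hence $\Lambda(f)\le\int_0^1f<0$. It follows that $\lambda^*_{2n}\ge c$, and \eqref{eq:lower} gives $\CE\ge cR^{-n-1/2}$.
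\end{proof}

\begin{proof}[Proof of the lower bound of Theorem~\ref{thm:na} for $\varepsilon=\varepsilon_n$]
Exchanging the names of the classes replaces $(p_r,q_r)$ by $(1-q_r,1-p_r)$ and preserves $\CE$. So we may assume $\bar p+\bar q\le1$. By \eqref{eq:lower} with $m=2n-2$, it suffices to prove $\lambda^*_{2n-2}\ge cR^{-2/3}$.

Let $\eta>0$ satisfy $\lambda^*_{2n-2}\le\eta\le c_0$, with $c_0$ a small constant. We show that $\eta\ge cR^{-2/3}$, by bounding from both sides the number of annotators near the endpoint $\beta:=1-\varepsilon$. The polynomial $W$ of \eqref{eq:W} is nonnegative on $I$, and $\int_0^1W=0$. Hence
\begin{equation}\label{eq:Wsmall}
\int W\,d\mu\le C\eta .
\end{equation}

\emph{Step 1: many annotators are near $\beta$.}
Let $Q(t):=\prod_{i<n}(t-t_i)^2$, of degree $2n-2$. Then $\int Q\,d\mu\ge\int_0^1Q-C\eta\ge c$. On $I$ we have $(\beta-t)Q=(t-\varepsilon)W\le W$. By \eqref{eq:Wsmall}, the region $t<\beta-C_1\eta$ contributes at most $C/C_1$ to $\int Q\,d\mu$. For $C_1$ large, we get $\mu([\beta-C_1\eta,\beta])\ge c$. Since $\hat p_i\le p_{(i+1)}$, the density of $\mu$ on this interval is at most
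\[
N:=\#\{r:p_r\ge\beta-C_1\eta\}.
\]
Therefore $N\ge c/\eta$.

\emph{Step 2: few annotators are near $\beta$.}
Let $\nu:=\sum_i\II\{\xi_i(p)\le t\le\hat p_i\}\,dt$. By Lemma~\ref{lem:positive}, $\nu\le\mu$. The density of $\nu$ is at most $1$, since its nondegenerate intervals lie in distinct gaps of $p$.

On $I$ we have $W(t)\ge c\min_i|t-t_i|^2$. On a fixed interval $J=[\beta-c,\beta]$ we have $W(t)\ge c(\beta-t)$. We use the density bound within distance $\eta^{1/3}$ of the nodes, respectively $\eta^{1/2}$ of $\beta$, and \eqref{eq:Wsmall} elsewhere. This gives
\[
\nu(I)\le C\eta^{1/3},\qquad\nu(J)\le C\eta^{1/2}.
\]

For nonreal $z$, \eqref{eq:polar} yields
\[
\frac{1+(1-z)G_p(z)}{(1-\bar p)G_p(z)}=\prod_i\frac{z-\hat p_i}{z-\xi_i(p)}=\exp\Big(-\int\frac{d\nu(t)}{z-t}\Big).
\]
Equivalently,
\begin{equation}\label{eq:MK}
\frac1{G_p(z)}=z-\bar p+(1-\bar p)\Big(\exp\Big(-\int\frac{d\nu(t)}{z-t}\Big)-1\Big).
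\end{equation}
The critical points of a polynomial have the same mean as its zeros. So Lemma~\ref{lem:positive} gives $(R-1)(\bar p-\bar q)\le\mu(I)\le2$, and hence $\bar p\le\frac12+\frac1{R-1}$. Thus $\beta-\bar p\ge(1-2\varepsilon)/4$ for $R$ large.

Take $z=\beta+\mathrm i\sigma$ with $\sigma:=C_2\sqrt\eta$. Then
\[
\int\frac{d\nu(t)}{|z-t|}\le\frac{\nu(J)}\sigma+C\nu(I)\le\frac C{C_2}+C\eta^{1/3}.
\]
For $C_2$ large and $c_0$ small, \eqref{eq:MK} gives $|1/G_p(z)|\ge(1-2\varepsilon)/8$. We may also assume $C_1\eta\le\sigma$, so that
\[
|G_p(z)|\ge|\operatorname{Im}G_p(z)|=\frac1R\sum_r\frac{\sigma}{(\beta-p_r)^2+\sigma^2}\ge\frac N{2R\sigma}.
\]
Therefore $N\le CR\sqrt\eta$. With Step~1, this gives $\eta^{3/2}\ge c/R$, as required.
\end{proof}

\subsection{Competent crowds}

\ThmComp*
\begin{proof}
A competent crowd is non-adversarial, and interlacing gives $\hat q_i\le\frac12\le\hat p_i$. Let
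\[
f(t):=(2t-1)\big((1-2\varepsilon)^2-(2t-1)^2\big).
\]
Then $f(\hat q_i)\le0\le f(\hat p_i)$, so $\Lambda(f')\le f(1)-f(0)=-8\varepsilon(1-\varepsilon)$. Since $f'$ has degree $2$, we get $\lambda_2^*\ge c$. By \eqref{eq:lower}, $\CE\ge cR^{-3/2}$.

The crowd in the statement is competent, and it is $\varepsilon$-noisy for $R$ large. It has $\hat p_i=p_1$ and $\hat q_i=q_1=1-p_1$ for all $i$. So $\mu$ has mass $1$ and mean $\frac12$, that is, $\lambda_0=\lambda_1=0$. The uniform prior satisfies $\pi_1(1-\bar p)=\pi_0\bar q$. Lemma~\ref{lem:upper} with $m=2$ gives $\CE\le CR^{-3/2}$.
\end{proof}

\end{document}
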